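# Generalization Ability of Wide Residual Networks after Deleting or Reordering Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what an overfitted wide ReLU residual network on $\mathbb S^{d-1}$, with $L$ blocks and branch scale $\sqrt{\tau/L}$, computes when blocks are deleted or reordered after training. We first show that, as the width $m\to\infty$, the edited network converges uniformly to an explicit spherical filter applied to the unedited one. We then show: $i)$ for large depth and sample size, every small edit that starts at relative depth $s$ preserves the signal and multiplies the memorized noise by $s(1+\tau s)/(1+\tau)$; $ii)$ at a suitable depth, deleting the first block of a network trained to zero loss gives the minimax rate $n^{-d/(2d-1)}$ if and only if $d\le4$; $iii)$ a fixed linear combination of $\lceil d/4\rceil$ edits of one trained network gives this rate in every dimension.

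## 1 Introduction

Skip connections allow one to remove a block from a trained network, or to exchange two blocks, and still evaluate it. Veit, Wilber and Belongie [18] found that such edits usually change the test error very little. This is commonly read as evidence that the blocks depend only weakly on each other.

Lai, Yu, Tian and Lin [12] developed a generalization theory for wide residual networks. They compare the network with kernel regression for the residual neural tangent kernel (RNTK), and conclude that early stopping is minimax optimal while training to zero loss generalizes poorly. An overfitted network thus carries both signal and memorized noise. We ask which of the two survives an edit.

Their model is well suited to this question. It is the difference of two residual networks with the same initial weights, so every edit of it also vanishes at initialization. The edited network therefore has a deterministic limit, which we compute in Sections 2 and 3. Section 4 shows that the signal is as robust as [18] suggests, but the noise is not: disturbing one block erases the share of the noise held by all later blocks.

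### 1.1 Contributions

*• A depth law for memorization.* Asymptotically, the effect of a small edit depends only on the first position that it changes (Theorem 4.1). For example, let $\tau=1$. Deleting the middle block, or exchanging it with its neighbour, leaves $3/8$ of the fitted noise and $9/64$ of the excess risk.

*• Minimax rates from overfitted networks.* We determine the order of the worst-case risk after deleting the first block, for every depth and sample size (Theorem 4.3). We also obtain the minimax rate in every dimension, without logarithmic factors and simultaneously for all sufficiently late stopping times (Theorem 4.2).

### 1.2 Related works

The RNTK was derived in [11]. Its eigenvalues at fixed depth were found in [3], and the effect of the branch scale on generalization is studied in [20]. Like [12], these works train and test the same architecture. Deletion and reordering were studied experimentally in [18], and the location of memorization in [13, 17]. We know of no earlier risk analysis for an overfitted network edited in this way.

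Interpolation with kernels of this type is inconsistent in fixed dimension [7, 10, 15]. The closest positive result is due to Haas et al. [10]. They add a narrow spike to the kernel, or an oscillation to the activation, and prove rates that are optimal up to $\log^2n$. They also observe that removing the oscillation after training separates the signal from the spikes. In our setting the activation and the training are unchanged, and the separation comes from the residual structure.

Several tools are borrowed. We use Gaussian conditioning as in [19], count changed ReLU gates as in [1], and follow the lazy-training argument of [12]. Reading eigenvalues from Taylor coefficients and endpoint singularities follows [2, 4, 8]; here the estimates must be uniform in the depth. Bump functions are used as in [7, 15]. Lemma C.2 adapts the learning-curve recursion of [16] and the convexity argument of [9].

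### 1.3 Preliminaries

Fix $d\ge2$. We observe $n\ge2$ samples $y_i=f_*(x_i)+\varepsilon_i$. The $x_i$ are uniform on $\mathbb S^{d-1}$, the $\varepsilon_i$ are $\mathcal N(0,\sigma_\varepsilon^2)$ with $\sigma_\varepsilon>0$, and all are independent. For functions, $\|\cdot\|$ is the $L^2$ norm under the uniform probability measure. The excess risk is $\mathcal E(f)=\|f-f_*\|^2$.

Fix $\tau>0$. For an integer $L>\max(1,\tau)$ put
$$a^2=\tau/L,\qquad q=1+a^2,\qquad\text{so that } a<1,\quad q^L\le e^\tau .$$
Every fixed architecture of [12] has this form for some $\tau$.

**Notation.** We write $D=d-1$ and $\bar k=k+1$. The spherical harmonics of degree $k$ form a space of dimension $N(d,k)\asymp\bar k^{D-1}$. The eigenvalue of a kernel $g(x^Tx')$ on this space is $\mu_k(g)$. Constants $c,C>0$, and those in $\asymp$ and $O(\cdot)$, depend only on $d,\tau,\sigma_\varepsilon$ and the numbers $R,J$ below, unless stated otherwise.

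## 2 The kernel of an edited residual network

An *edit* is a sequence $S=(S(1),\dots,S(L'))$ of distinct elements of $[L]=\{1,\dots,L\}$. It is a *deletion* if it is increasing. Running the blocks in the order $S$ gives
$$\alpha^{(0)}=\frac{Ax}{\sqrt m},\qquad \alpha^{(i)}=\alpha^{(i-1)}+\frac a{\sqrt m}V^{(S(i))}\sigma\Big(\sqrt{\tfrac2m}\,W^{(S(i))}\alpha^{(i-1)}\Big),\qquad F^S(x;\theta)=v^T\alpha^{(L')}.$$
Here $\sigma$ is the ReLU, $A\in\mathbb R^{m\times d}$, $W^{(l)},V^{(l)}\in\mathbb R^{m\times m}$ and $v\in\mathbb R^m$. All entries start as independent standard normals, and only $\theta=(W^{(l)},V^{(l)})_{l\le L}$ is trained. As in [12], we take two copies with identical initial weights and set
$$f^{S,m}=\tfrac1{\sqrt2}\big(F^S(\cdot\,;\theta^{(1)})-F^S(\cdot\,;\theta^{(2)})\big).$$
We omit $S$ when it is $\mathrm{id}=(1,\dots,L)$.

Let $p(l)$ be the position of block $l$ in $S$. For $j,l\in S$, write $j\prec l$ if $j<l$ and $p(j)<p(l)$. Let $\ell(S)$ be the length of the longest common initial segment of $S$ and $\mathrm{id}$, and let
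$$\operatorname{size}(S)=L^{-2}\,\#\{(j,l):1\le j<l\le L,\ j\not\prec l\}.$$
Deleting or moving $o(L)$ blocks gives an edit of size $o(1)$.

Define
$$\kappa_0(u)=1-\frac{\arccos u}{\pi},\qquad \kappa_1(u)=u\kappa_0(u)+\frac{\sqrt{1-u^2}}\pi,\qquad \kappa(u)=\kappa_1(u)+u\kappa_0(u).$$
For $l\in S$ put $\nu_l=q^{(l+p(l))/2-1}$, and define functions of $u=x^Tx'$ by
$$\nu_lc_l=u+a^2\sum_{j\prec l}\nu_j\kappa_1(c_j),\qquad B_l=1+a^2\sum_{j\succ l}\kappa_0(c_j)B_j,\qquad r^S=\frac1{2Lq^{L-1}}\sum_{l\in S}\nu_lB_l\,\kappa(c_l).\tag{1}$$
For $S=\mathrm{id}$ this is the RNTK $r$, normalized by $r(1)=1$. Write $\mu_k=\mu_k(r)$.

**Lemma 2.1.** *Uniformly in $L$ and $S$, we have $\mu_k\asymp\bar k^{-d}$ and $0\le\mu_k(r^S)\le C\bar k^{-d}$.*

Hence the reproducing kernel Hilbert space $\mathcal H$ of $r$ is the Sobolev space $H^{d/2}(\mathbb S^{d-1})$, with norms equivalent uniformly in $L$. Let $T_S$ be the operator that multiplies harmonics of degree $k$ by
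$$\chi_k^S=\mu_k(r^S)/\mu_k\in[0,C].$$

**Proposition 2.2.** *Let $L\to\infty$, and let $S\ne\mathrm{id}$ satisfy $\operatorname{size}(S)\to0$ and $\ell(S)/L\to s$. Then $\chi_k^S\to1$ for each fixed $k$, whereas*
$$\chi^S_k\to\omega(s):=\frac{s(1+\tau s)}{1+\tau}\qquad\text{whenever }k/L\to\infty.$$
*For deletions, $k/\sqrt L\to\infty$ suffices.*

The reason is that high frequencies come from the singularity of $\kappa_0$ at correlation $1$. Beyond the first changed position, no block receives an input perfectly correlated with one that it receives in the original network. Only the earlier blocks keep their singularity, and $\omega(s)$ is their share of it.

Let $S_j=(j+1,\dots,L)$ delete the first $j$ blocks. For a fixed integer $1\le J\le L$, put
$$T_J=\sum_{j=1}^J(-1)^{j-1}\binom JjT_{S_j},\qquad \beta=\min(2J,d/2).$$

**Proposition 2.3.** *The multipliers $\chi_k$ of $T_J$ satisfy*

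- $i)$ $|\chi_k|\le Ce^{-cak}$;
- $ii)$ $|1-\chi_k|\le C(a\bar k)^\beta$;
- $iii)$ *if $J=1$, then* $\sup_k\mu_k(1-\chi_k)^2\ge ca^{2\beta}$.

These three results are proved in Appendix B.

## 3 Uniform convergence of edited wide residual networks

We train the *unedited* network by
$$\dot\theta=-Z^{-1}\nabla_\theta\,\frac1{2n}\sum_{i=1}^n\big(f^m(x_i)-y_i\big)^2,\qquad Z=2\tau q^{L-1}\asymp1.$$
The factor $Z$ only fixes the unit of time. At a kink, the gradient of the network may be any convex combination of backpropagation outputs with $\sigma'(0)\in[0,1]$. Absolutely continuous solutions then exist, and the chain rule holds almost everywhere along them [6]. Our statements hold for every solution.

Let $f_t^{S,m}$ be the edited network with the weights reached at time $t$. The matrix $K=r(X,X)$ is invertible for distinct inputs, because $\mathcal H$ contains all smooth functions. For $0\le t\le\infty$ define
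$$f_t=r(\cdot,X)K^{-1}(I-e^{-tK/n})y,\qquad f_t^S=r^S(\cdot,X)K^{-1}(I-e^{-tK/n})y=T_Sf_t .$$

**Theorem 3.1.** *Fix $L$, $S$ and training data with distinct inputs. As $m\to\infty$,*
$$\sup_{t\ge0}\ \sup_{x\in\mathbb S^{d-1}}\big|f_t^{S,m}(x)-f_t^S(x)\big|\to0\qquad\text{in probability}.$$

The proof is in Appendix A.

## 4 Generalization ability of edited wide residual networks

We use the function class of [12].

**Assumption 1.** $f_*\in\mathcal H$ and $\|f_*\|_{\mathcal H}\le R$ for a fixed $R>0$.

The minimax rate over this class is $n^{-d/(2d-1)}$ [5]. By Lemma 2.1, this remains true when $L$ depends on $n$. The results of this section are proved in Appendix C.

### 4.1 An edit erases the noise held by all later blocks

**Theorem 4.1 (Depth law).** *Suppose Assumption 1 holds. Let $n,L\to\infty$ with $L^{d-1}/n\to0$. Let $S\neq\mathrm{id}$ satisfy $\operatorname{size}(S)\to0$ and $\ell(S)/L\to s$. Then*
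$$\mathbf E\big\|f^S_\infty-f_*-\omega(s)(f_\infty-f_*)\big\|^2\to0,\qquad \frac{\mathbf E\,\mathcal E(f^S_\infty)}{\mathbf E\,\mathcal E(f_\infty)}\to\omega(s)^2,$$
*where $\mathbf E\,\mathcal E(f_\infty)\asymp1$. At a training point,*
$$f_\infty^S(x_1)-f_*(x_1)-\omega(s)\,\varepsilon_1\to0\qquad\text{in probability}.$$
*For deletions, $L^{(d-1)/2}/n\to0$ suffices.*

By exchangeability, the last statement describes all but a vanishing fraction of the training points. In particular, exchanging the first two blocks makes the overfitted network consistent, while exchanging the last two has no effect in the limit.

### 4.2 Deleting initial blocks achieves the minimax rate

The estimator $T_Jf_t=\sum_{j=1}^J(-1)^{j-1}\binom Jjf_t^{S_j}$ requires $J$ forward passes through the trained network and no access to the data.

**Theorem 4.2 (Edited overfitted networks can generalize).** *Suppose Assumption 1 holds. For every $t_0>0$,*
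$$\mathbf E\sup_{t_0\le t\le\infty}\mathcal E(T_Jf_t)\le C\Big(L^{-\beta}+\frac{L^{(d-1)/2}}n+\frac1{t_0}\Big).$$
*For $J=\lceil d/4\rceil$, $L\asymp n^{2/(2d-1)}$ and $t_0=n^{d/(2d-1)}$, the right side is $O(n^{-d/(2d-1)})$.*

Theorem 3.1 and Markov's inequality transfer this to finite networks. With these choices and $m\ge m_0(n,\delta)$, with probability at least $1-\delta$ the excess risk is at most $C\delta^{-1}n^{-d/(2d-1)}$ at all times $t\ge t_0$.

**Theorem 4.3 (Deleting one block).** *For all $n$ and $L$ as in Section 1.3,*
$$\sup_{\|f_*\|_{\mathcal H}\le R}\mathbf E\,\mathcal E\big(f^{S_1}_\infty\big)\asymp L^{-\min(2,d/2)}+\min\Big(1,\frac{L^{(d-1)/2}}n\Big).$$
*Thus the best depth gives the minimax rate for $d\le4$, and the slower rate $n^{-4/(d+3)}$ for $d\ge5$.*

This also shows that the condition on $L$ for deletions in Theorem 4.1 cannot be weakened.

### 4.3 Corrupted labels at fixed depth

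The experiments in [12] use a fixed architecture, discontinuous targets and corrupted labels. The next result allows all three.

**Corollary 4.4.** *Fix $L$. Let the samples be i.i.d. with $x$ uniform, $f_*=\mathbf E[y\mid x]\in L^2$ and $\operatorname{Var}(y\mid x)$ bounded. Then $\mathbf E\|f_\infty^{S_1}-T_{S_1}f_*\|\to0$ as $n\to\infty$.*

Suppose clean labels $g(x)\in\{\pm1\}$ are replaced by fair coins with probability $p_0<1$. The limit is then $(1-p_0)T_{S_1}g$, whose sign does not depend on $p_0$. This sign differs from $g$ on a set of measure at most $\|T_{S_1}g-g\|^2$, which tends to $0$ as $L\to\infty$ by Proposition 2.3.

## 5 Conclusion and discussion

In the kernel regime, the signal learned by a deep residual network survives every small edit. Memorized noise survives only in the untouched initial segment. Deleting initial blocks can therefore replace early stopping, with the depth taking over the role of the stopping time.

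Our results send the width to infinity first and give no explicit bound on it. They assume uniform inputs, the mirrored initialization and $a^2L=\tau$. We do not know whether a similar law holds when features are learned.

## References

1. Z. Allen-Zhu, Y. Li, Z. Song. A convergence theory for deep learning via over-parameterization. ICML, 2019.
2. D. Azevedo, V. Menegatto. Sharp estimates for eigenvalues of integral operators generated by dot product kernels on the sphere. *J. Approx. Theory*, 2014.
3. Y. Belfer, A. Geifman, M. Galun, R. Basri. Spectral analysis of the neural tangent kernel for deep residual networks. arXiv:2104.03093.
4. A. Bietti, F. Bach. Deep equals shallow for ReLU networks in kernel regimes. ICLR, 2021.
5. G. Blanchard, N. Mücke. Optimal rates for regularization of statistical inverse learning problems. *Found. Comput. Math.*, 2018.
6. J. Bolte, E. Pauwels. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. *Math. Program.*, 2021.
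7. S. Buchholz. Kernel interpolation in Sobolev spaces is not consistent in low dimensions. COLT, 2022.
8. L. Chen, S. Xu. Deep neural tangent kernel and Laplace kernel have the same RKHS. ICLR, 2021.
9. Y. Chen, E. Epperly, J. Tropp, R. Webber. Randomly pivoted Cholesky. arXiv:2207.06503.
10. M. Haas, D. Holzmüller, U. von Luxburg, I. Steinwart. Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension. NeurIPS, 2023.
11. K. Huang, Y. Wang, M. Tao, T. Zhao. Why do deep residual networks generalize better than deep feedforward networks? NeurIPS, 2020.
12. J. Lai, Z. Yu, S. Tian, Q. Lin. Generalization ability of wide residual networks. arXiv:2305.18506.
13. P. Maini et al. Can neural network memorization be localized? ICML, 2023.
14. A. Caponnetto, E. De Vito. Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.*, 2007.
15. A. Rakhlin, X. Zhai. Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. COLT, 2019.
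16. P. Sollich, A. Halees. Learning curves for Gaussian process regression: approximations and bounds. *Neural Comput.*, 2002.
17. C. Stephenson et al. On the geometry of generalization and memorization in deep neural networks. ICLR, 2021.
18. A. Veit, M. Wilber, S. Belongie. Residual networks behave like ensembles of relatively shallow networks. NeurIPS, 2016.
19. G. Yang. Tensor programs II: neural tangent kernel for any architecture. arXiv:2006.14548.
20. Z. Yu, G. Chen, J. Lai, B. Li, S. Tian. Branch scaling manifests as implicit architectural regularization for improving generalization in overparameterized ResNets. arXiv:2403.04545.

## A Proof of Theorem 3.1

In this appendix constants may depend on $n$ and $L$. Put $\bar W_l=W^{(l)}/\sqrt m$ and $\bar V_l=V^{(l)}/\sqrt m$. For $l\in S$, let $\alpha_l$ be the input of block $l$, and let $g_l=\sqrt2\bar W_l\alpha_l$ and $G_l=\operatorname{diag}\sigma'(g_l)$. The forward and backward passes are
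$$\alpha_l=\frac{Ax}{\sqrt m}+a\!\!\sum_{p(j)<p(l)}\!\!\bar V_j\sigma(g_j),\qquad \delta_l=\frac v{\sqrt m}+\sqrt2a\!\!\sum_{p(j)>p(l)}\!\!\bar W_j^TG_j\zeta_j,\qquad\zeta_l=\bar V_l^T\delta_l,\tag{2}$$
$$\nabla_{V^{(l)}}F^S=a\,\delta_l\,\sigma(g_l)^T,\qquad\nabla_{W^{(l)}}F^S=\sqrt2a\,G_l\zeta_l\,\alpha_l^T.\tag{3}$$

### A.1 Initialization

**Lemma A.1.** *For fixed $x,x'$, we have $\langle\nabla F^S(x;\theta_0),\nabla F(x';\theta_0)\rangle\to Zr^S(x^Tx')$ in probability.*

*Proof.* Primes refer to the unedited network at $x'$. Run its forward pass first, and then that of the edited network. Each weight matrix is applied to at most two vectors, each determined by earlier outputs. Orthonormalize these vectors as they arrive. By rotation invariance, their images are independent standard Gaussian vectors. Given all the images, the matrices are still independent and standard Gaussian on the orthogonal complements of their inputs.

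Consequently each $\bar V_l$ asymptotically preserves the inner products of its inputs. Outputs of different blocks are asymptotically orthogonal to each other and to the range of $A$. By (2),
$$\langle\alpha_l,\alpha_l'\rangle=x^Tx'+a^2\sum_{j\prec l}\langle\sigma(g_j),\sigma(g_j')\rangle+o_P(1),$$
and in the same way $\|\alpha_l\|^2\to q^{p(l)-1}$ and $\|\alpha_l'\|^2\to q^{l-1}$. The law of large numbers for the coordinates of $(g_l,g_l')$ holds uniformly in the angle between $\alpha_l$ and $\alpha'_l$. Induction on $l$ gives
$$\langle\alpha_l,\alpha_l'\rangle\to\nu_lc_l,\qquad\langle\sigma(g_l),\sigma(g_l')\rangle\to\nu_l\kappa_1(c_l),\qquad\tfrac2m\operatorname{tr}(G_lG_l')\to\kappa_0(c_l).$$

The quantities $\langle\delta_l,\delta_l'\rangle$ and $\langle G_l\zeta_l,G_l'\zeta_l'\rangle$ have the form $v^TMv/m$, where $M$ is a polynomial in the gates, the normalized weights and their transposes. Keep the gates, and resample each weight matrix on the span of its forward inputs. This changes $M$ by a matrix of bounded rank and norm $O_P(1)$ that is independent of $v$. So both quantities change by $O_P(1/m)$.

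The resampled weights are independent of the gates, and the first paragraph now applies to their transposes. It gives
$$2\langle G_l\zeta_l,G'_l\zeta'_l\rangle=\kappa_0(c_l)\langle\delta_l,\delta_l'\rangle+o_P(1),\qquad\langle\delta_l,\delta'_l\rangle=1+2a^2\sum_{j\succ l}\langle G_j\zeta_j,G_j'\zeta_j'\rangle+o_P(1).$$
Hence $\langle\delta_l,\delta_l'\rangle\to B_l$, and (3) finishes the proof. ∎

### A.2 During training

**Lemma A.2.** *There is $C$ such that, for any fixed $z\in\mathbb S^{d-1}$, $\eta\in(0,1)$ and $\varrho>0$, the following holds with probability tending to one. We have $\|\nabla F^S(z;\theta_0)\|\le C$, and*
$$\|\nabla F^S(x;\theta)-\nabla F^S(z;\theta_0)\|\le C\eta^{1/6}\qquad\text{whenever }\|x-z\|\le\eta,\ \|\theta-\theta_0\|\le\varrho.$$

*Proof.* With probability tending to one, $\bar W_l,\bar V_l,A/\sqrt m,v/\sqrt m$ initially have operator norm at most $3$. Take $m$ with $\varrho/\sqrt m\le\eta$. Then all vectors in (2) are bounded, and $\alpha_l,g_l$ move by at most $C\eta$.

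At $(z,\theta_0)$ and given $\alpha_l$, the entries of $\sqrt m\,g_l$ are i.i.d. centered normals with variance tending to $2q^{p(l)-1}$. So at most $C\eta^{2/3}m$ of them lie in $[-\eta^{2/3},\eta^{2/3}]$. At most $Cm\eta^2/\eta^{4/3}$ of the others can reach zero. Thus at most $C\eta^{2/3}m$ gates change.

At $(z,\theta_0)$ we also have $\zeta_l=Mv/\sqrt m$, with $M$ bounded and independent of $v$. As a function of $v$, the norm $\|\zeta_l\|_4$ has mean at most $Cm^{-1/4}$ and Lipschitz constant $Cm^{-1/2}$. Gaussian concentration gives $\|\zeta_l\|_4\le Cm^{-1/4}$. By Hölder's inequality, the change of $G_l$ applied to this vector has norm at most $C\eta^{1/6}$. Backward induction in (2), followed by (3), proves the claim. ∎

### A.3 Lazy regime

Apply Lemmas A.1 and A.2 on a finite $\eta$-net, and let $\eta\to0$. For each fixed $\varrho$ this gives
$$\epsilon_m:=\max_{S'\in\{S,\mathrm{id}\}}\ \sup_{x,x'}\ \sup_{\|\theta-\theta_0\|\le\varrho}\big|Z^{-1}\langle\nabla f^{S',m}(x),\nabla f^m(x')\rangle-r^{S'}(x^Tx')\big|\to0$$
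in probability, since each inner product is an average over the two copies.

Let $\lambda_0=\lambda_{\min}(K)$ and $e_t=y-f_t^m(X)$, and suppose $n\epsilon_m\le\lambda_0/2$. While $\|\theta_t-\theta_0\|\le\varrho$, we have $\dot e_t=-K_te_t/n$ with $\|K_t-K\|\le n\epsilon_m$. Hence $\|e_t\|\le e^{-\lambda_0t/(2n)}\|y\|$ and $\|\dot\theta_t\|\le C\|e_t\|$. If $\varrho>2Cn\|y\|/\lambda_0$, the weights never leave the ball.

Duhamel's formula now gives $\int_0^\infty\|e_t-e^{-tK/n}y\|\,dt\le2n^2\lambda_0^{-2}\epsilon_m\|y\|$. Finally, $f_0^{S,m}=0$ and
$$\big|\partial_tf_t^{S,m}(x)-n^{-1}r^S(x,X)e_t\big|\le\epsilon_m\|e_t\|.$$
Integrating in $t$ proves Theorem 3.1. ∎

## B Proofs in Section 2

### B.1 Power series

For $g=\sum_Ng_Nu^N$ with summable coefficients, $\mu_k(g)=\sum_Ng_N\lambda_{N,k}$. Here $\lambda_{N,k}=0$ unless $N\ge k$ and $N\equiv k\pmod2$. In that case the Funk–Hecke formula gives (see [2])
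$$\lambda_{N,k}=2^{-N}\binom N{(N+k)/2}\frac{\Gamma(d/2)\,\Gamma(\frac{N+k}2+1)}{\Gamma(\frac{N+k+d}2)}.$$
By Stirling's formula,
$$\lambda_{N,k}\le C(N+1)^{-D/2}e^{-ck^2/(N+1)},\qquad k^D\lambda_{N,k}-\Psi(N/k^2)\to0,\tag{4}$$
where $\Psi(z)=C_dz^{-D/2}e^{-1/(2z)}$ and $C_d>0$. The limit holds as $k\to\infty$, uniformly for $N\equiv k$ with $N/k^2$ in a compact subset of $(0,\infty)$.

Put $[g]_\gamma=\sup_{M\ge1}M^{-\gamma}\sum_{M\le N+1<2M}|g_N|$. Summing (4) over dyadic blocks gives
$$|\mu_k(g)|\le C_\gamma[g]_\gamma\,\bar k^{2\gamma-D}\qquad(\gamma<D/2).\tag{5}$$
Call $g$ *regular* if its coefficients are nonnegative, $g(1)\le C$, and $g(1)-g(u)\le C\sqrt{1-u}$ on $[0,1]$. Taking $u=1-1/M$ shows that then $[g]_{-1/2}\le C$.

The functions $\kappa_0,\kappa_1,\kappa$ have nonnegative coefficients and are $\frac12$-Hölder, and $\kappa_1'=\kappa_0\le1$. Put $\phi(u)=(u+a^2\kappa_1(u))/q$, and let $u_l$ be its $l$-th iterate. On $[-1,1]$,
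$$q^{-1}\le\phi'\le1,\qquad\phi(u)\ge\max(u,u/q),\qquad1-\phi(u)\ge(1-u)/q.$$
With $\rho=q^{-1/2}$, formula (1) becomes
$$2L\,r^{S_j}(u)=\rho^j\,\Theta_{L-j}(\rho^ju),\qquad\text{where}\quad\Theta_\ell=\sum_{l=1}^\ell\kappa(u_{l-1})\prod_{i=l+1}^\ell\phi'(u_{i-1}).\tag{6}$$
This includes $2Lr=\Theta_L$. Each factor $\phi'(u_{i-1})$ has $\frac12$-Hölder constant $Ca^2$. So $\kappa(u_l)$, $u_l'$ and $a^2\Theta_l$ are regular for $l\le L$.

**Lemma B.1.** *For every edit, $|c_l|\le1$, the $c_l$ are uniformly Lipschitz, and $r^S$ is regular. Let $b=a$ for deletions and $b=a^2$ otherwise. Then $|c_l|\le1-cb^2$ for all $l\in S$ with $l>\ell(S)$.*

*Proof.* Fix $l\in S$ and define two probability vectors. Let $w_0=q^{1-l}$ and $w_j=a^2q^{j-l}$ for $1\le j<l$. Let $w_0'=q^{1-p(l)}$ and $w_j'=a^2q^{p(j)-p(l)}$ for $p(j)<p(l)$. All other entries are zero. By (1),
$$1-c_l(1)=\frac12\sum_j\Big(\sqrt{w_j}-\sqrt{w_j'}\Big)^2+\sum_{j\prec l}\sqrt{w_jw_j'}\,\big(1-\kappa_1(c_j(1))\big).$$
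By induction, $c_l$ has nonnegative coefficients and $|c_l|\le c_l(1)\le1$. The discrete Gronwall inequality in (1) bounds $B_l$ and the Lipschitz constant of $c_l$ by $e^\tau$. It also bounds the $\frac12$-Hölder constant of $B_l$ by $C$. So $r^S$ is regular.

Let $l>\ell=\ell(S)$. Every nonzero weight is at least $e^{-\tau}a^2$. If $l$ has different sets of predecessors in $S$ and in $\mathrm{id}$, the first sum is at least $ca^2$. This covers all deletions, and also $l=\ell+1$. Otherwise $\ell+1\prec l$. Since $1-\kappa_1(z)\ge(1-z)/2$ on $[0,1]$, the term $j=\ell+1$ of the second sum is then at least $ca^4$. ∎

### B.2 Proof of Lemma 2.1

The upper bounds follow from Lemma B.1 and (5).

For the lower bound, write $\succeq$ for coefficientwise order. We have $\kappa_0(u_i)\succeq e^{-\tau}u/\pi$ for $i\le L$. So for $l\le L/2$ the product in $\Theta_L$ is $\succeq c(1+u)$, and
$$r\succeq c\,(1+u)\,g,\qquad g=L^{-1}\sum_{l\le L/2}\kappa(u_{l-1}).$$
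The function $g$ is regular. Also $g(1)-g(1-\epsilon)\ge c\sqrt\epsilon$ for $\epsilon\le1$, because $1-u_l\ge e^{-\tau}(1-u)$ and $2-\kappa\ge1-\kappa_0$ on $[0,1]$.

Take $M=\bar k^2$ and $\epsilon=1/(\Lambda M)$ with $\Lambda\ge1$. Then $\sum_Ng_N(1-(1-\epsilon)^N)\ge c(\Lambda M)^{-1/2}$. Since $[g]_{-1/2}\le C$, the terms with $N<M$ or $N>\Lambda^2M$ contribute at most $C\Lambda^{-1}M^{-1/2}$. For a large constant $\Lambda$ we obtain
$$\sum_{M\le N\le\Lambda^2M}g_N\ge c/\bar k.$$
The factor $1+u$ places each $g_N$ at an index $N'\in\{N,N+1\}$ with the parity of $k$. There $\lambda_{N',k}\ge c\bar k^{-D}$, by (4) for large $k$ and by positivity for the remaining $k$. Hence $\mu_k\ge c\bar k^{-d}$. ∎

### B.3 Proof of Proposition 2.2

*Low frequencies.* Let $\eta=\sqrt{\operatorname{size}(S)}\to0$. Call $l\in[L]$ *good* if it is $\prec$-comparable with all but at most $\eta L$ other indices. At most $2\eta L$ indices are not good, and at most $4\eta^2L$ are deleted. So for large $L$, every $l\le\ell=\ell(S)$ is good, and good indices belong to $S$.

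For good $l$ we have $|p(l)-l|\le\eta L$, so $\nu_l=q^{l-1}(1+o(1))$. Compare the recursions (1) for $S$ and $\mathrm{id}$ at good indices. Terms that are missing or not good contribute $O(\eta)$. Gronwall's inequality, applied first to $c_l$ and then to $B_l$, gives
$$\max_{l\text{ good}}\big(\|c_l-c_l^{\mathrm{id}}\|_\infty+\|B_l-B_l^{\mathrm{id}}\|_\infty\big)\to0.\tag{7}$$
Thus $\|r^S-r\|_\infty\to0$. By Lemma 2.1, $\chi_k^S\to1$ for fixed $k$.

*The endpoints.* The first $\ell$ blocks precede all others in both orders. Hence
$$2L\,r^S=q^{\ell-L}B_\ell\,\Theta_\ell+q^{1-L}\sum_{l\in S,\ l>\ell}\nu_lB_l\,\kappa(c_l),$$
where the first term is absent if $\ell=0$. By Lemma B.1, $\kappa_0(c_l)$ and $\kappa(c_l)$ are $C/b$-Lipschitz for $l>\ell$. By Gronwall's inequality, so is $B_l$ for $l\ge\ell$. By (7), $q^{\ell-L}B_\ell(1)\to1$.

On $[1-\epsilon,1]$ we have $\phi'\ge1-Ca^2\sqrt\epsilon$, so $1-u_l(1-\epsilon)=\epsilon(1+O(\sqrt\epsilon))$. Between $1$ and $1-\epsilon$, both $\kappa_0(u_l)$ and $\kappa(u_l)$ therefore drop by $\sqrt{2\epsilon}/\pi+O(\epsilon)$. This gives
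$$\Theta_\ell(1)-\Theta_\ell(1-\epsilon)=\frac{\sqrt{2\epsilon}}\pi\sum_{l=1}^\ell\Big(1+\frac{2a^2(\ell-l)}q\Big)+O(L\epsilon).$$
For $u\in[-1,0]$ and $1\le l\le L$, we have $-1/q\le u_l\le1-e^{-\tau}$. So only the factor $\kappa(u_0)$ is singular at $-1$, and
$$|\Theta_\ell(-1)-\Theta_\ell(-1+\epsilon)|\le C\sqrt\epsilon+CL\epsilon/a.$$
For $\epsilon=o(b^2)$ we conclude that
$$r^S(1)-r^S(1-\epsilon)=\frac{\sqrt{2\epsilon}}{2\pi}\big(s+\tau s^2+o(1)\big),\qquad r^S(-1)-r^S(-1+\epsilon)=o(\sqrt\epsilon).\tag{8}$$
The same holds for $r$ with $s=1$.

*High frequencies.* We use Karamata's approximation argument. Let $kb\to\infty$ and $g=r^S-\omega(s)r$. For fixed $j\ge1$, apply (8) with $1-\epsilon=e^{-j/k^2}$, and add or subtract the relations at $\pm1$. This gives
$$k\sum_{N\equiv k}g_N\big(1-e^{-jN/k^2}\big)\to0.\tag{9}$$
Moreover $k\sum_N|g_N|\min(1,N/k^2)\le C$, because $[g]_{-1/2}\le C$.

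Fix $\eta'>0$. The ratio $\Psi(z)/(1-e^{-z})$ extends to a continuous function of $e^{-z}\in[0,1]$. By the Weierstrass theorem, some finite linear combination of the functions $1-e^{-jz}$ is within $\eta'\min(1,z)$ of $\Psi(z)$. For large $k$, the two parts of (4) give
$$|k^D\lambda_{N,k}-\Psi(N/k^2)|\le\eta'\min(1,N/k^2)\qquad\text{for all }N\equiv k.$$
With (9), we get $\limsup k^d|\mu_k(g)|\le C\eta'$. Therefore $\chi_k^S-\omega(s)=\mu_k(g)/\mu_k\to0$. ∎

### B.4 Proof of Proposition 2.3

Let $Qg(u)=\rho g(\rho u)$. It multiplies $g_N$ by $\rho^{N+1}\le e^{-a^2(N+1)/4}$, and $2Lr^{S_j}=Q^j\Theta_{L-j}$ by (6).

$i)$ Insert this factor in the dyadic sum leading to (5). Combine it with half of the Gaussian exponent in (4), using $a^2(N+1)+k^2/(N+1)\ge2ak$. This gives $\mu_k(r^{S_j})\le Ce^{-cak}\bar k^{-d}$ for $j\ge1$.

$ii)$ Let $\Theta^{[i]}=\sum_{j=0}^i(-1)^j\binom ij\Theta_{L-j}$ be the $i$-th backward difference in the depth. We claim that
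$$[a^2\Theta^{[i]}]_{i-1/2}\le Ca^{2i}\qquad(0\le i\le J).\tag{10}$$
The case $i=0$ is regularity. The pairs $\mathbf g_l=(a^2\Theta_l,u_l')$ satisfy $\mathbf g_l=\mathcal M\mathbf g_{l-1}$ for the linear map
$$\mathcal M(g,\tilde g)=\big(g\circ\phi+a^2\kappa\cdot(\tilde g\circ\phi),\ \phi'\cdot(\tilde g\circ\phi)\big).$$
So $a^2\Theta^{[i]}$ is the first component of $(\mathcal M-I)^i\mathbf g_{L-i}$.

Write $g^\sharp(u)=\sum|g_N|u^N$ for $0\le u<1$, and add the two components for a pair. In the identity $\phi^N-u^N=(\phi^N-(u/q)^N)-(1-q^{-N})u^N$, both terms have nonnegative coefficients and value at most $Na^2\phi(u)^{N-1}$. Also $(\phi'-1)^\sharp\le a^2$ and $\kappa^\sharp\le2$. Hence
$$\big((\mathcal M-I)\mathbf g\big)^\sharp(u)\le3a^2\big(\mathbf g^\sharp+(\mathbf g^\sharp)'\big)(\phi(u)).$$
Regularity and convexity give $(\mathbf g_l^\sharp)'(u)\le C(1-u)^{-1/2}$. For any pair, convexity gives $(\mathbf g^\sharp)'(u)\le\frac2{1-u}\mathbf g^\sharp(\frac{1+u}2)$. Since $1-\phi(u)\ge(1-u)/2$, induction yields
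$$\big((\mathcal M-I)^i\mathbf g_l\big)^\sharp(u)\le Ca^{2i}(1-u)^{1/2-i}\qquad(1\le i\le J).$$
Taking $u=1-1/(2M)$ proves (10).

Now $\mu_k(1-\chi_k)=\mu_k(g)$, where
$$2L\,g=\sum_{j=0}^J(-1)^j\binom JjQ^j\Theta_{L-j}=\sum_{i=0}^J\binom Ji(I-Q)^{J-i}Q^i\,\Theta^{[i]}.$$
The first expression gives $[g]_{-1/2}\le C$. The second, together with (10) and $1-\rho^{N+1}\le a^2(N+1)$, gives $[g]_{J-1/2}\le Ca^{2J}$. Since $\min(1,(a^2M)^J)\le(a^2M)^{\beta/2}$, we get $[g]_{(\beta-1)/2}\le Ca^\beta$. As $\beta<d$, (5) applies and proves $ii)$.

$iii)$ Let $\mathcal B=\sup_k\mu_k(1-\chi_k)^2$. By $i)$, $|\chi_k|\le1/2$ for some $k\asymp1/a$, so $\mathcal B\ge ca^d$. It remains to show $\mathcal B\ge ca^4$. Since $\sum_kN(d,k)\mu_k=1$,
$$\mathcal B\ge\sum_kN(d,k)\mu_k^2(1-\chi_k)^2=\int(r-r^{S_1})(x^Tx')^2\,dx'.$$
On $[0,1)$, (6) gives $\Theta_L\ge\Theta_{L-1}/q$ and $\Theta_L'\ge Le^{-\tau}\kappa'$. Using convexity of $\Theta_L$, the bound $\Theta_{L-1}\le2L$ and $1-\rho\ge a^2/4$, we obtain
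$$2L(r-r^{S_1})(u)\ge\Theta_L(u)-\Theta_L(\rho u)-2\tau\ge\tfrac14\tau e^{-\tau}u\,\kappa'(\rho u)-2\tau.$$
Since $\kappa'(z)\to\infty$ as $z\to1$, the right side exceeds $1$ on a fixed interval $[u_*,1)$ for all large $L$. Hence $\mathcal B\ge cL^{-2}$. For the finitely many remaining $L$, we have $\mathcal B>0$ because $r^{S_1}(1)<r(1)$. ∎

## C Proofs in Section 4

Put $h=n^{-1/D}$ and $r_x=r(x,\cdot)$. Let $\Pi_j$ be the orthogonal projection of $\mathcal H$ onto the functions vanishing at $x_1,\dots,x_j$. Let $P_j(x)=\|\Pi_jr_x\|_{\mathcal H}$ and $\Delta_j(x)=\min_{i\le j}\|x-x_i\|$.

### C.1 Interpolation at random points

**Lemma C.1.** *Suppose the open balls $B(z_i,\varrho_i/2)$ in the sphere are disjoint, with $\varrho_i\le2$. For any numbers $b_i$ there is a function $\psi$, vanishing outside these balls, such that*
$$\psi(z_i)=b_i,\qquad\|\psi\|^2\le C\sum b_i^2\varrho_i^D,\qquad\|\psi\|_{\mathcal H}^2\le C\sum b_i^2/\varrho_i.$$
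*Moreover, $P_j(x)^2\asymp\Delta_j(x)$ for $j\ge1$.*

*Proof.* Let $\psi=\sum b_i\psi_0(\|\cdot-z_i\|^2/\varrho_i^2)$, where $\psi_0$ is smooth, $\psi_0(0)=1$ and $\psi_0=0$ on $[1/4,\infty)$. By disjointness, $\|\psi\|^2_{H^e}\le C\sum b_i^2\varrho_i^{D-2e}$ for the integers $e=0$ and $e=d$. Interpolating the linear map $(b_i)\mapsto\psi$ gives the case $e=d/2$.

A single bump at $x$ with $\varrho=\Delta_j(x)$ and value $1$ gives $1\le\|\psi\|_{\mathcal H}P_j(x)$. This is the lower bound on $P_j$. For the upper bound, regularity gives $P_j(x)^2\le\|r_x-r_{x_i}\|^2_{\mathcal H}\le C\|x-x_i\|$ for each $i\le j$. ∎

The self-adjoint operator $\mathbf E\Pi_j$ commutes with $O(d)$. It therefore acts on harmonics of degree $k$ as a scalar $\gamma_{j,k}\in[0,1]$.

**Lemma C.2.** *We have $\gamma_{n,k}\le(1+c(h\bar k)^{-d})^{-1}$. In particular, for $j\in\{n-1,n\}$,*
$$\mu_k\gamma_{j,k}\le C\xi_k,\qquad \xi_k:=\min(h^d,\bar k^{-d}).$$

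*Proof.* By symmetry, $\epsilon_j=\mathbf EP_j(x)^2$ does not depend on $x$. Lemma C.1 and $\mathbf P(\Delta_j(x)>z)\le e^{-cjz^D}$ give $\epsilon_j\le C(j+1)^{-1/D}$. Let $Y$ be a harmonic of degree $k$ with $\|Y\|=1$. Adding one point gives
$$\|\Pi_{j+1}Y\|^2_{\mathcal H}=\|\Pi_jY\|_{\mathcal H}^2-\frac{(\Pi_jY)(x_{j+1})^2}{P_j(x_{j+1})^2}.$$
For fixed $x$, Cauchy–Schwarz gives $\mathbf E[(\Pi_jY)(x)^2/P_j(x)^2]\ge\gamma_{j,k}^2Y(x)^2/\epsilon_j$. Since $\mathbf E\|\Pi_jY\|^2_{\mathcal H}=\gamma_{j,k}/\mu_k$, we get $\gamma_{j+1,k}\le\gamma_{j,k}-\mu_k\gamma_{j,k}^2/\epsilon_j$. Therefore
$$\gamma_{n,k}^{-1}\ge1+\mu_k\sum_{j<n}\epsilon_j^{-1}\ge1+c\mu_kh^{-d}.\qquad∎$$

**Lemma C.3.** *If $e\in\mathcal H$ vanishes on a nonempty finite set and $\Delta$ is the distance to that set, then*
$$\int_{\Delta<h}\frac{e^2}{\Delta^2}\le Ch^{-2}\int_{\Delta\le Ch}e^2+Ch^{d-2}\|e\|_{\mathcal H}^2.$$

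*Proof.* On the unit cube $\Omega\subset\mathbb R^D$, the space $H^{d/2}$ embeds in $W^{1,2D}$. Morrey's inequality on a smallest subcube containing $x$ and $z$ gives
$$\frac{|e(x)-e(z)|}{\|x-z\|}\le C\big(\mathsf M|\nabla e|^{3D/2}(x)\big)^{2/(3D)},$$
where $\mathsf M$ is the maximal operator. It is bounded on $L^{4/3}$. After rescaling, on a cube $\Omega$ of side $\asymp h$ we get
$$\int_\Omega\sup_{z\in\Omega}\frac{|e(x)-e(z)|^2}{\|x-z\|^2}\,dx\le Ch^{-2}\int_\Omega e^2+Ch^{d-2}|e|^2_{H^{d/2}(\Omega)},$$
with the top-order Sobolev–Slobodeckij seminorm on the right.

In bounded regions of two stereographic charts, choose such cubes with bounded overlap, so that any two points within distance $h\le1$ share a cube. Sum over the cubes that meet the finite set. These cubes lie in $\{\Delta\le Ch\}$, and their squared seminorms sum to at most $C\|e\|^2_{\mathcal H}$. ∎

For a harmonic $Y$ of degree $k$ with $\|Y\|=1$, let $w_Y=\mu_kK^{-1}Y(X)$. The interpolant of any label vector $z$ has coefficient $w_Y^Tz$ along $Y$.

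**Proposition C.4.** *We have $\mathbf E\|w_Y\|^2\le Cn^{-1}\min(1,(h\bar k)^{-d})$. If $h\bar k\le1$, then also $\mathbf E\|w_Y\|^2\ge c/n$.*

*Proof.* Write $w=w_Y$ and $\Phi=\mu_kY$. Then $\Phi-\Pi_n\Phi=\sum_iw_ir_{x_i}$. By Lemma C.2, $\mathbf E\|\Pi_j\Phi\|_{\mathcal H}^2\le C\xi_k$ for $j\in\{n-1,n\}$.

Let $\varrho_i=\min(h,\min_{j\ne i}\|x_i-x_j\|)$. Take $\psi$ from Lemma C.1 with $\psi(x_i)=\varrho_iw_i$. Then
$$\sum_i\varrho_iw_i^2=\langle Y,\psi\rangle_{L^2}-\langle\Pi_n\Phi,\psi\rangle_{\mathcal H},\qquad|\langle Y,\psi\rangle_{L^2}|\le\min\big(\|\psi\|,\sqrt{\mu_k}\|\psi\|_{\mathcal H}\big).$$
Both $\|\psi\|_{\mathcal H}^2$ and $h^{-d}\|\psi\|^2$ are at most $C\sum\varrho_iw_i^2$. Hence $\mathbf E\sum_i\varrho_iw_i^2\le C\xi_k$.

It remains to remove the weights $\varrho_i$. Let $e=\Pi_{n-1}\Phi$ and $\Delta=\Delta_{n-1}$. Apply $\Pi_{n-1}$ to $\sum w_ir_{x_i}$ and evaluate at $x_n$. This gives $w_n=e(x_n)/P_{n-1}(x_n)^2$, so $w_n^2\asymp e(x_n)^2/\Delta(x_n)^2$. By exchangeability,
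$$\mathbf E\int\min(\Delta,h)\frac{e^2}{\Delta^2}\le\frac{C\xi_k}n.$$
This bounds both $\mathbf E\int_{\Delta\ge h}e^2/\Delta^2$ and $h^{-2}\mathbf E\int_{\Delta\le Ch}e^2$ by $C\xi_k/(nh)$. Since $h^{d-2}=1/(nh)$, Lemma C.3 gives the same bound for $\mathbf E\int_{\Delta<h}e^2/\Delta^2$. Thus $\mathbf E\|w\|^2=n\mathbf Ew_n^2\le C\xi_k/h$, which is the upper bound.

For the lower bound, note that
$$1-\gamma_{n,k}=\mathbf E\sum_iw_iY(x_i)\le\big(n\,\mathbf E\|w\|^2\big)^{1/2}.$$
By Lemma C.2, the left side is at least $c$ when $h\bar k\le1$. ∎

Let $\hat\Sigma=n^{-1}\sum_ir_{x_i}\otimes r_{x_i}$ and $\Sigma=\mathbf E\hat\Sigma$, as operators on $\mathcal H$. Then
$$f_t=f_*-e^{-t\hat\Sigma}f_*+z_t,\qquad z_t=r(\cdot,X)K^{-1}(I-e^{-tK/n})\varepsilon,\tag{11}$$
where $e^{-t\hat\Sigma}=\Pi_n$ at $t=\infty$. For an operator $U$ with bounded multipliers $U_k$, put
$$\mathcal V(U)=\frac1n\sum_kN(d,k)\,U_k^2\,\min\big(1,(h\bar k)^{-d}\big)\le C\sup_kU_k^2.$$
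The degree-$k$ part of $Ur_x$ has squared $\mathcal H$-norm $N(d,k)\mu_kU_k^2$. Also $(U\Pi_nf_*)(x)=\langle f_*,\Pi_nUr_x\rangle_{\mathcal H}$. So Proposition C.4 and Lemma C.2 give, for $j\in\{n-1,n\}$,
$$\mathbf E\|Uz_\infty\|^2\le C\mathcal V(U),\qquad\mathbf E\|\Pi_jUr_x\|^2_{\mathcal H}\le Ch\mathcal V(U),\qquad\mathbf E\|U\Pi_nf_*\|^2\le Ch\mathcal V(U).\tag{12}$$

### C.2 Proof of Theorem 4.1

Write $\omega=\omega(s)$ and $U=T_S-\omega I$. With $b$ as in Lemma B.1, the hypothesis says $h/b\to0$. Choose $k_0$ with $bk_0\to\infty$ and $hk_0\to0$. By Proposition 2.2,
$$\mathcal V(U)\le C(hk_0)^D+C\sup_{k\ge k_0}(\chi_k^S-\omega)^2\to0.$$
By (11),
$$f^S_\infty-f_*-\omega(f_\infty-f_*)=(T_S-I)f_*-U\Pi_nf_*+Uz_\infty.$$
The first term has squared norm at most $R^2\sup_k\mu_k(1-\chi_k^S)^2$, which tends to $0$ by Lemma 2.1 and Proposition 2.2. The other two tend to $0$ in mean square by (12). This proves the first limit.

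Next, (12) with $U=I$ gives $\mathbf E\mathcal E(f_\infty)\le C$. Summing the lower bound of Proposition C.4 over $\bar k\le1/h$ gives $\mathbf E\mathcal E(f_\infty)\ge c$. The limit of the ratio follows.

For the last claim we may replace $x_1$ by $x_n$. Let $\tilde f$ be the interpolant of the first $n-1$ samples. Then
$$f_\infty=\tilde f+\big(y_n-\tilde f(x_n)\big)\frac{\Pi_{n-1}r_{x_n}}{P_{n-1}(x_n)^2},$$
and therefore
$$|Uf_\infty(x_n)-U\tilde f(x_n)|\le|y_n-\tilde f(x_n)|\,\frac{\|\Pi_{n-1}Ur_{x_n}\|_{\mathcal H}}{P_{n-1}(x_n)}.$$
The point $x_n$ is independent of the first $n-1$ samples. So the first factor is $O_P(1)$, and the numerator is $o_P(\sqrt h)$ by (12). Since $\mathbf P(\Delta_{n-1}(x_n)\le\eta h)\le C\eta^D$, we have $1/P_{n-1}(x_n)=O_P(h^{-1/2})$. The right side is thus $o_P(1)$.

The first limit, applied with $n-1$ samples, gives $U\tilde f(x_n)=(1-\omega)f_*(x_n)+o_P(1)$. Hence
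$$f^S_\infty(x_n)=\omega y_n+Uf_\infty(x_n)=f_*(x_n)+\omega\varepsilon_n+o_P(1).\qquad∎$$

### C.3 Proof of Theorem 4.2

Write $T=T_J$. Since $2\beta\le d$, Proposition 2.3 gives
$$\|T\|\le C,\qquad\|(T-I)f_*\|^2\le Ca^{2\beta},\qquad\mathcal V(T)\le C\min(1,a^{-D}/n).\tag{13}$$
We bound the two random terms in (11).

Expand $\varepsilon$ in eigenvectors of $K$, ordered by decreasing eigenvalue $\hat\lambda_j$. Given $X$, this writes $Tz_\infty$ as a sum of independent centered terms. In $Tz_t$ these terms carry the factors $1-e^{-t\hat\lambda_j/n}$, which lie in $[0,1]$ and decrease in $j$. So $Tz_t$ is a convex combination of the partial sums, including the empty one. Doob's inequality and (12) give
$$\mathbf E\sup_t\|Tz_t\|^2\le4\,\mathbf E\|Tz_\infty\|^2\le Ca^{-D}/n.$$

Next let $\lambda=a^d$ and $\Xi=\|(\Sigma+\lambda)^{-1/2}(\Sigma-\hat\Sigma)\|_{\mathrm{HS}}$. As in [14], independence gives
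$$\mathbf E\,\Xi^2\le\frac1n\sum_kN(d,k)\frac{\mu_k}{\mu_k+\lambda}\le\frac{Ca^{-D}}n.$$
For $t\ge t_0$, the function $g=e^{-t\hat\Sigma}f_*$ satisfies $\|g\|_{\mathcal H}\le R$ and $\langle g,\hat\Sigma g\rangle_{\mathcal H}\le R^2/t_0$. Hence
$$\|g\|^2=\langle g,\Sigma g\rangle_{\mathcal H}\le R^2/t_0+\Xi R\,(\|g\|^2+\lambda R^2)^{1/2}.$$
This implies $\|g\|^2\le R^2(2/t_0+\lambda+\Xi^2)$ for all $t\ge t_0$ at once. Adding the bounds, and using $a^d\le a^{2\beta}$ and $a^2=\tau/L$, proves the theorem. ∎

### C.4 Proofs of Theorem 4.3 and Corollary 4.4

*Proof of Theorem 4.3.* Let $T=T_{S_1}$. By (11),
$$\mathbf E\,\mathcal E(Tf_\infty)=\mathbf E\|(T-I)f_*-T\Pi_nf_*\|^2+\mathbf E\|Tz_\infty\|^2.$$
Proposition 2.3 $ii)$ gives $\chi_k\ge1/2$ for $a\bar k\le c'$. Also $\chi_0\ge c$, since $\chi_0>0$ for each of the finitely many $L$ with $a>c'$. Sum the lower bound of Proposition C.4 over $k=0$ and over $\bar k\le\min(c'/a,1/h)$. Together with (12) and (13), this gives
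$$\mathbf E\|Tz_\infty\|^2\asymp\min(1,a^{-D}/n),\qquad\mathbf E\|T\Pi_nf_*\|^2\le C\,\mathbf E\|Tz_\infty\|^2.$$
So the risk is $\asymp\|(T-I)f_*\|^2+\min(1,a^{-D}/n)$. The supremum of the first term over the ball is $R^2\sup_k\mu_k(1-\chi_k)^2$, which is $\asymp a^{2\beta}$ by Proposition 2.3. ∎

*Proof of Corollary 4.4.* Let $T=T_{S_1}$ and $\mathcal Iz=r(\cdot,X)K^{-1}z$. Proposition C.4 and (13) show that $T\mathcal I:\mathbb R^n\to L^2$ satisfies $\mathbf E\|T\mathcal I\|^2_{\mathrm{HS}}\le C_L/n$. The conditionally centered noise therefore contributes $O(1/n)$ in mean square.

For $g\in\mathcal H$, (12) gives $T\mathcal Ig(X)\to Tg$ in mean square. Cauchy–Schwarz gives
$$\mathbf E\|T\mathcal I(f_*-g)(X)\|\le C_L^{1/2}\|f_*-g\|.$$
Since $T$ is bounded and $\mathcal H$ is dense in $L^2$, the claim follows. ∎
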